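# The Optimal Constant for Nonuniform Sparse Recovery with Subgaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ayaz and Rauhut showed that about $4cs\ln N$ measurements suffice to recover a fixed $s$-sparse vector of length $N$ by $\ell_1$-minimization, if the matrix has independent entries with variance one and subgaussian constant $c$. We study how far this can be improved. For fixed $c$ and the larger class of matrices with independent isotropic subgaussian rows, the worst-case number of measurements for a real vector is asymptotically exactly $2c$ times the Gaussian threshold, uniformly in $1\le s\le N$. When $s/N\to0$ this number is $(1+o(1))\,4cs\ln(N/s)$, for complex vectors as well. The same factor $2c$ governs every convex cone whose statistical dimension is much larger than $\sqrt N$. For independent entries, an example with $s=1$ shows that $4c$ cannot be lowered for any $c$, while order $(s+c\ln(4c))\ln N$ measurements always suffice.

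## 1 Introduction

A sparse vector $x\in\mathbb C^N$ can often be computed from few linear measurements $y=Ax$, $A\in\mathbb R^{m\times N}$, by solving

$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad Az=y.\tag{1.1}$$

We say that $A$ *recovers* $x$ if $x$ is the only minimizer. A nonuniform recovery result bounds the probability of this event for a fixed $x$ and a random $A$.

For Gaussian matrices the required number of rows is known precisely. If $x$ is real and has $s$ nonzero entries, the transition from failure to success occurs at a number $\delta(s,N)$, which is asymptotic to $2s\ln(N/s)$ as $s/N\to0$ [4, 10, 11]. Ayaz and Rauhut [5] considered independent entries with $\mathbb Ee^{\lambda X}\le e^{c\lambda^2}$ and obtained a sufficient condition that behaves like

$$m\ge4cs\ln N\tag{1.2}$$

for large $N$. Their argument conditions on the columns in the support of $x$, so it needs the remaining columns to be independent of these. Much of the theory of subgaussian matrices assumes only independent rows. There the best earlier bound known to us is $m\ge C\,c\ln(4c)\,s\ln(eN/s)$, with an unspecified absolute constant $C$ [18].

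In this note we ask whether the constant in (1.2) is necessary. The answer depends on the model.

- **Independent rows.** The constant $4c$ remains valid, $\ln N$ can be replaced by $\ln(N/s)$, and the leading term is then optimal as $s/N\to0$. For real vectors of any sparsity, the worst-case threshold is asymptotic to $2c\,\delta(s,N)$.
- **Independent entries.** The constant $4c$ is attained at $s=1$ for every $c$. For general $s$, the product $cs$ can be replaced by an absolute multiple of the sum $s+c\ln(4c)$.

The main difficulty is the upper bound for independent rows. Conditioning on part of a row can make another marginal much heavier. We show that this cannot happen in many orthogonal directions at once, and that this suffices to keep the exact constant.

## 2 Main results

### 2.1 Independent rows

Let $\mathcal R(c)$ be the class of real random matrices whose rows $a_1,\dots,a_m$ are independent, not necessarily identically distributed, and satisfy

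$$\mathbb E\,a_ia_i^T=\mathrm{Id},\qquad\mathbb E\exp\langle a_i,v\rangle\le\exp(c\|v\|_2^2)\quad\text{for all }v\in\mathbb R^N.\tag{2.1}$$

These conditions force $c\ge1/2$. In all statements, $\eta,\varepsilon\in(0,1)$ and $1\le s\le N$.

**Theorem 2.1.** *Let $x\in\mathbb C^N$ with $\|x\|_0=s$, and let $A\in\mathcal R(c)$. If*

$$m\ge(1+\eta)\,4cs\ln(N/s)+C\big(s+\ln(1/\varepsilon)\big),\tag{2.2}$$

*then $A$ recovers $x$ with probability at least $1-\varepsilon$. The constant $C$ depends only on $c$ and $\eta$.*

The *statistical dimension* of a closed convex cone $D\subset\mathbb R^N$ is $\delta(D)=\mathbb E\|\Pi_Dg\|_2^2$, where $\Pi_D$ is the Euclidean projection onto $D$ and $g$ is a standard Gaussian vector. The Gaussian threshold $\delta(s,N)$ is the statistical dimension of the descent cone of the $\ell_1$-norm at a real vector with $s$ nonzero entries, see Appendix A.

The extremal example is the *erased Gaussian matrix*. Independently, each of its rows equals $\sqrt{2c}$ times a standard Gaussian vector with probability $1/(2c)$, and is zero otherwise. It belongs to $\mathcal R(c)$.

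**Theorem 2.2.** *Let $x\in\mathbb R^N$ with $\|x\|_0=s$.*

*(a) If $m\ge(1+\eta)\,2c\,\delta(s,N)+C\ln(2/\varepsilon)$, where $C=C(c,\eta)$, then every $A\in\mathcal R(c)$ recovers $x$ with probability at least $1-\varepsilon$.*

*(b) If $m\le(1-\eta)\,2c\,\delta(s,N)$, then the erased Gaussian matrix recovers $x$ with probability at most $5\exp(-\eta^2\delta(s,N)/48)$.*

**Remark:** By Lemma A.1, $\min_s\delta(s,N)\to\infty$ as $N\to\infty$. For fixed $c$ and $\varepsilon$, the least $m$ that works for the whole class is therefore

$$(1+o(1))\,2c\,\delta(s,N),$$

uniformly in $s$. In particular, no matrix in $\mathcal R(1/2)$ is asymptotically worse than a Gaussian one. This covers a Bernoulli matrix multiplied on the right by any orthogonal matrix, that is, Bernoulli measurements of a vector that is sparse in an arbitrary orthonormal basis.

### 2.2 Convex cones

Exact recovery with a convex regularizer holds when its descent cone meets $\ker A$ only at the origin [4, 10]. The factor $2c$ is not particular to the $\ell_1$-norm.

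**Theorem 2.3.** *Let $D\subset\mathbb R^N$ be a closed convex cone.*

*(a) There is $C=C(c,\eta)$ such that, if $A\in\mathcal R(c)$ and*

$$m\ge(1+\eta)\,2c\,\delta(D)+C\big(\sqrt N+\ln(1/\varepsilon)\big),\tag{2.3}$$

*then $D\cap\ker A=\{0\}$ with probability at least $1-\varepsilon$.*

*(b) If $m\le(1-\eta)\,2c\,\delta(D)$ and $A$ is the erased Gaussian matrix, this probability is at most $5\exp(-\eta^2\delta(D)/48)$.*

**Remark:** The two parts match when $\delta(D)/\sqrt N\to\infty$. We do not know whether the term $\sqrt N$ can be removed for all cones. The constants $C(c,\eta)$ in Theorems 2.1–2.3 are large, and we have optimized only the leading terms.

### 2.3 Independent entries

Let $\mathcal E(c)\subset\mathcal R(c)$ consist of the matrices with independent entries. This is the class of [5, Theorem 2.2], where unit variance is not stated but is used in the proof. Already in this class, the constant in (1.2) cannot be lowered.

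**Theorem 2.4.** *For each $s$ there is $c_s>1/2$, with $c_1=\infty$, such that the following holds for fixed $s$, $\eta$ and $c\in[1/2,c_s)$. If $m\le(1-\eta)\,4cs\ln N$, there are matrices $A\in\mathcal E(c)$ that recover $e_1+\dots+e_s$ with probability tending to zero as $N\to\infty$. For $s=1$ their entries are identically distributed.*

When $s$ and $c$ are both large, the two classes behave differently.

**Theorem 2.5.** *There is an absolute constant $C$ such that, if $A\in\mathcal E(c)$ and*

$$m\ge C\big(s+c\ln(4c)\big)\ln(2N/\varepsilon),\tag{2.4}$$

*then with probability at least $1-\varepsilon$ the matrix $A$ recovers all $s$-sparse vectors in $\mathbb C^N$.*

**Remark:** For $c\ge3$, the class $\mathcal E(c)$ contains a matrix whose columns vanish independently, each with probability at least $\exp(-2m/(c\ln c))$, see Section 3.5. Together with the Gaussian case, this shows that (2.4) has the optimal order for $\varepsilon=1/N$ and $s\le\sqrt N$, even for one fixed vector. It also shows that *uniform* recovery can require order $c\ln c\,\ln N$ rows at $s=1$. So the factor $2c$ does not extend to uniform recovery.

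### 2.4 Relation to previous work

The Gaussian threshold was found by Donoho and Tanner [11]. It was extended to convex cones in [4, 10], the latter building on Gordon's escape theorem [14]. For independent entries, universality results [7, 24] locate the transition up to an error $o(N)$ under fixed moment and regularity or symmetry assumptions. Abbasi, Salehi and Hassibi [1] allow dependence within rows, but assume that the row norms concentrate. Theorem 2.2(b) shows that universality fails in $\mathcal R(c)$ for every $c>1/2$.

For general subgaussian rows, bounds with unspecified constants appear in [22, 25]. The result of Liaw et al. [21] gives a factor of order $c^2$ over the Gaussian threshold. Jeong, Li, Plan and Yılmaz [18] reduce it to $c\ln(4c)$ and show that this order is optimal for their two-sided deviation inequality. The recent preprint [26] sharpens the constants for the extreme singular values of the whole matrix. Theorems 2.1–2.3 remove the logarithm from the leading term for nonuniform recovery and identify its constant. We use [18] to control a lower-order remainder.

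Several ingredients are borrowed. Section 3.2 uses an inexact dual certificate, as in [9], and the product from the proof of Chernoff bounds in [17]. Section 3.3 replaces one row at a time in a free energy, as in [23]. Here a row is replaced by a term of Gordon's auxiliary problem, and the comparison is one-sided. The passage from (2.1) to quadratic exponents is close to [16]. Theorem 2.4 combines the subgaussianity of discrete Gaussians [6] with the half-space approach to random polytopes [12]. The proof of Theorem 2.5 is a variant of the small-ball method, see [19, 25]. For the special case of sparse Bernoulli matrices, it was already known that low density need not multiply the number of measurements [2].

## 3 Proofs

### 3.1 Notation

We write $\|\cdot\|=\|\cdot\|_2$, $\langle z,v\rangle=\sum_jz_j\overline{v_j}$, $S=\mathrm{supp}(x)$ and $L=\ln(N/s)$. The restriction of $v$ to an index set $J$ is $v_J$. For a subset $T$ of the real unit sphere, $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. For a closed convex cone $D$ we put

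$$w(D)=\mathbb E\|\Pi_Dg\|=\mathbb E\sup_{v\in D,\,\|v\|\le1}\langle g,v\rangle\le\sqrt{\delta(D)}.$$

If $a$ satisfies (2.1) and $u$ is a real unit vector, then $\mathbb P(|a^Tu|\ge t)\le2e^{-t^2/(4c)}$. Hence $\mathbb E|a^Tu|^4\le64c^2$. By Minkowski's inequality, this moment bound extends to complex unit vectors.

Both main proofs use a rounding map. Given $\xi\in(0,1/2]$, let $B=12c/\xi$. For $z\in\mathbb C$ with $|z|\le B$, obtain $q(z)$ by rounding the real and imaginary parts towards zero to multiples of $\xi/2$. For $|z|>B$ set $q(z)=0$. The range $H$ of $q$ has finite cardinality $R=R(c,\xi)$, and $q(\mathbb R)\subset\mathbb R$. For a unit vector $u$, the variable $h=q(a^Tu)$ satisfies

$$|h|\le B,\qquad\mathbb E|h|^2\le1,\qquad\mathbb E|h-a^Tu|^2\le\frac{\xi^2}2+\frac{64c^2}{B^2}\le\xi^2.\tag{3.1}$$

### 3.2 The very sparse case

For $h\in\mathbb C$ and $v\in\mathbb C^N$ define

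$$M(a,h,v)=\exp\left(\frac{2\,\mathrm{Re}\langle ha,v\rangle-|h|^2\|v\|^2}{4c}\right).$$

For deterministic $h$ its expectation is at most one. The next lemma shows that this remains nearly true, on average over many directions, when $h$ depends on $a$.

**Lemma 3.1.** *For $\gamma\in(0,1)$ there is an integer $k=k(c,\xi,\gamma)$ with the following property. Let $a$ satisfy (2.1), let $h$ be any $H$-valued function of $a$, and let $v_1,\dots,v_k\in\mathbb C^N$ have disjoint supports and norms at most one. Then*

$$\frac1k\sum_{l=1}^k\mathbb E\,M(a,h,v_l)\le1+\gamma.$$

*Proof.* Write $M_l(b)=M(a,b,v_l)$ for $b\in H$. We have $\mathrm{Re}\langle ba,v_l\rangle=\langle a,\mathrm{Re}(b\overline{v_l})\rangle$. The real vectors $\mathrm{Re}(b\overline{v_l})$ are orthogonal and have norms at most $|b|\|v_l\|$. Thus (2.1) gives

$$\mathbb E\prod_{l\in I}M_l(b)\le1\quad\text{for all }I\subset\{1,\dots,k\},\qquad\mathbb EM_l(b)^2\le e^{|b|^2/(2c)}.$$

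Let $Q=1+\sum_{b\in H}e^{|b|^2/(2c)}$, so that $\mathbb E(M_l(h)-1)^2\le Q$, and let $\theta=\gamma/(2Q)$. Expanding the product shows that $\mathbb E\prod_l(1-\theta+\theta M_l(b))\le1$ for each $b$. Summing over $b\in H$ yields

$$\mathbb E\prod_{l=1}^k\big(1+\theta(M_l(h)-1)\big)\le R.$$

By Jensen's inequality and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$\theta\sum_l\big(\mathbb EM_l(h)-1\big)\le\ln R+\theta^2kQ.$$

Any $k\ge2\ln R/(\theta\gamma)$ works. □

*Proof of Theorem 2.1.* Define $\zeta$ by $1-2\zeta=1/(1+\eta)$. Choose $\xi\le\zeta/2$ with $100C_0\xi^2\le\zeta^2$, where $C_0$ is the constant of Lemma B.1. Set $\gamma=\xi^2/(4c)$ and $t=\ln(6/\varepsilon)$. By taking $C$ large in (2.2), we may assume that $m/(s+t)$ exceeds any given constant depending on $c$ and $\eta$. Put

$$u=\frac{\mathrm{sgn}(x)}{\sqrt s},\qquad h_i=q(a_i^Tu),\qquad z=\frac1m\sum_{i=1}^mh_ia_i.$$

The vector $z$ is orthogonal to the complex kernel of $A$. Isotropy, (3.1) and the Cauchy–Schwarz inequality give $\|\mathbb Ez-u\|\le\xi$.

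*Step 1: an exceptional set.* Call an $s$-sparse vector $v$ with $\|v\|\le1$ *bad* if $\frac1m\sum_i\mathbb EM(a_i,h_i,v)>1+\gamma$. By Lemma 3.1, there are no $k$ bad vectors with disjoint supports. Take a maximal family of disjointly supported bad vectors, and let $V$ be the union of their supports and $S$. The set $V$ is deterministic, $|V|\le ks$, and no bad vector is supported in $V^c$.

For a unit vector $v\in\mathbb C^V$, the independent variables $\mathrm{Re}\langle h_ia_i,v\rangle$ are bounded in modulus by $B|a_i^Tv|$. They are therefore subgaussian with a constant depending only on $c$ and $\xi$. Apply the tail bound for their centered sum and a union bound over a $1/2$-net of the sphere, of size at most $5^{2ks}$. This gives $\|(z-\mathbb Ez)_V\|\le\xi$, and hence

$$\|z_V-u_V\|\le2\xi,\tag{3.2}$$

with probability at least $1-e^{-t}$. By Hoeffding's inequality, also $\frac1m\sum_i|h_i|^2\le1+\xi^2$ with probability at least $1-e^{-t}$.

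*Step 2: the other coordinates.* For each $J\subset V^c$ with $|J|\le s$, choose a $\xi$-net $\mathcal N_J$ in the unit ball of $\mathbb C^J$, of size at most $(3/\xi)^{2s}$. For $v\in\mathcal N_J$, independence and the arithmetic–geometric mean inequality give $\mathbb E\prod_iM(a_i,h_i,v)\le e^{\gamma m}$. Moreover,

$$\sum_Je^{-|J|L}\le(1+s/N)^N\le e^s.$$

By Markov's inequality, with probability at least $1-e^{-t}$ we have, for all such $J$ and $v$,

$$\sum_i\ln M(a_i,h_i,v)\le|J|L+\gamma m+s+2s\ln(3/\xi)+t.$$

Multiply by $4c/m$, and use (2.2) and the bound on $\sum_i|h_i|^2$. The result is

$$\|z_J\|^2-\|z_J-v\|^2=2\,\mathrm{Re}\langle z,v\rangle-\|v\|^2\le(1-2\zeta)\frac{|J|}s+3\xi^2.$$

Choose $v$ within distance $\xi$ of the projection of $z_J$ onto the unit ball. The left side is then at least $\min\{\|z_J\|^2,1\}-\xi^2$. Since $1-2\zeta+4\xi^2\le(1-\zeta)^2<1$, we conclude that

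$$\|z_J\|^2\le(1-2\zeta)\frac{|J|}s+4\xi^2.\tag{3.3}$$

Let $\tau=(1-\zeta)/\sqrt s$ and $J_0=\{j\notin V:|z_j|>\tau\}$. A subset of $J_0$ with $s$ elements would violate (3.3). So (3.3) applies to $J_0$, and

$$\sum_{j\in J_0}(|z_j|-\tau)^2\le\|z_{J_0}\|^2-\tau^2|J_0|\le4\xi^2.$$

Together with (3.2), this gives a decomposition

$$z=u+z'+z'',\qquad z'_S=0,\quad\|z'\|_\infty\le\tau,\quad\|z''\|\le3\xi.\tag{3.4}$$

*Step 3: exact recovery.* Suppose that (3.4) holds and recovery fails. By (A.1), there is a unit vector $v\in\mathbb C^N$ with $Av=0$ and $\|v_{S^c}\|_1\le\sqrt s\,|\langle u,v\rangle|$. As $\langle z,v\rangle=0$, we get

$$\|v_{S^c}\|_1\le(1-\zeta)\|v_{S^c}\|_1+3\xi\sqrt s.$$

The real or the imaginary part of $v$ has norm at least $1/\sqrt2$. After normalization it lies in $\ker A$ and in the deterministic set

$$T=\{v\in\mathbb R^N:\|v\|=1,\ \|v_{S^c}\|_1\le5\xi\sqrt s/\zeta\}.$$

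Truncate the entries of $g_{S^c}$ at level $\sqrt{2L}$ and use $\mathbb E(|g_1|-\sqrt{2L})_+^2\le e^{-L}$. This gives $w(T)\le2\sqrt s+(5\xi/\zeta)\sqrt{2sL}$. Therefore

$$C_0\big(w(T)^2+t\big)\le sL+C_0(8s+t)\le m.$$

By Lemma B.1, $T$ meets $\ker A$ with probability at most $3e^{-t}$. The total failure probability is at most $6e^{-t}=\varepsilon$. □

### 3.3 Convex cones

Keep $\xi,B,R$ from Section 3.1 and put $\sigma=\sqrt{2c}/(1-\xi)$. The following lemma compares one subgaussian row with a Gaussian linear term. The notion of an $\alpha$-log-concave measure is recalled in Appendix C.

**Lemma 3.2.** *Let $\mu$ be an $\alpha$-log-concave probability measure supported in the unit ball of $\mathbb R^N$, and let $a$ satisfy (2.1). Suppose that $\theta>0$ and*

$$\theta^2\sigma^2B^2\le\xi\alpha,\qquad N\le\xi^2\alpha,\qquad\ln R\le\xi\theta.\tag{3.5}$$

*Then*

$$\mathbb E\ln\int e^{-\theta B|\langle a,v\rangle|}\,d\mu(v)\le\mathbb E\ln\int e^{\theta\sigma\langle g,v\rangle-\theta\|v\|}\,d\mu(v)+4\xi\theta.\tag{3.6}$$

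*Proof.* Let $v_0$ be the mean of $\mu$, and set

$$\chi=\int\|v-v_0\|^2d\mu,\qquad\Lambda(y)=\ln\int e^{\langle y,v-v_0\rangle}d\mu.$$

*The left side.* Write $v_0=\|v_0\|u$ with a real unit vector $u$, and let $h=q(a^Tu)$. By (3.1), $-B|\langle a,v\rangle|\le-h\langle a,v\rangle$ and $\mathbb E\,h\langle a,u\rangle\ge1-\xi$. The left side of (3.6) is thus at most

$$-\theta\|v_0\|+\xi\theta+\mathbb E\Lambda(-\theta ha).$$

For each real $b\in H$, Fubini's theorem, (2.1), (C.2) and (3.5) give

$$\mathbb Ee^{\Lambda(-\theta ba)}\le\int e^{c\theta^2b^2\|v-v_0\|^2}d\mu\le\exp\left(\frac{c\theta^2\chi b^2}{1-\xi}\right).$$

Summing over the possible values of $h$, we obtain

$$\mathbb E\exp\left(\Lambda(-\theta ha)-\frac{c\theta^2\chi h^2}{1-\xi}\right)\le R.$$

By Jensen's inequality, $\mathbb Eh^2\le1$ and $\ln R\le\xi\theta$, the left side of (3.6) is at most

$$\frac{c\theta^2\chi}{1-\xi}-\theta\|v_0\|+2\xi\theta.\tag{3.7}$$

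*The right side.* Let $\mu_y$ be the probability measure proportional to $e^{\langle y,v\rangle}d\mu(v)$. It is again $\alpha$-log-concave, with mean $v_y=v_0+\nabla\Lambda(y)$ and covariance $\Sigma_y=\nabla^2\Lambda(y)\preceq\alpha^{-1}\mathrm{Id}$. The fourth derivatives of $\Lambda$ are the fourth cumulants of $\mu_y$, so

$$\Delta\Delta\Lambda(y)=\mathrm{Var}_{\mu_y}\big(\|v-v_y\|^2\big)-2\,\mathrm{tr}\,\Sigma_y^2\ge-\frac2\alpha\Delta\Lambda(y).$$

Set $f(r)=\mathbb E\Lambda(\sqrt r\,g)$. The derivatives of $\Lambda$ of each positive order are bounded, and the heat equation gives

$$f'(r)=\tfrac12\mathbb E\Delta\Lambda(\sqrt r\,g),\qquad f''(r)=\tfrac14\mathbb E\Delta\Delta\Lambda(\sqrt r\,g)\ge-f'(r)/\alpha.$$

Since $f(0)=0$ and $f'(0)=\chi/2$, it follows that $f(r)\ge\frac12r\chi e^{-r/\alpha}$. Using $\theta^2\sigma^2\le\xi\alpha$, we find

$$\mathbb E\Lambda(\theta\sigma g)\ge\frac{\theta^2\sigma^2\chi}2(1-\xi)=\frac{c\theta^2\chi}{1-\xi}.$$

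The covariance bound also gives $\int\|v\|\,d\mu_y\le\|v_0\|+\|y\|/\alpha+\sqrt{N/\alpha}$. For $y=\theta\sigma g$, the expectation of this bound is at most $\|v_0\|+2\xi$ by (3.5). Jensen's inequality now yields

$$\mathbb E\ln\int e^{\theta\sigma\langle g,v\rangle-\theta\|v\|}d\mu=\mathbb E\Lambda(\theta\sigma g)+\mathbb E\ln\int e^{-\theta\|v\|}d\mu_{\theta\sigma g}\ge\frac{c\theta^2\chi}{1-\xi}-\theta\|v_0\|-2\xi\theta.$$

Comparison with (3.7) proves the lemma. □

*Proof of Theorem 2.3(a).* We may assume $D\ne\{0\}$. Projecting the rows onto the span of $D$ preserves (2.1) in that subspace, so we may also assume that $D$ spans $\mathbb R^N$. Let $\nu$ be the uniform probability measure on the convex body $K=\{v\in D:\|v\|\le1\}$. Choose $\xi\in(0,1/2]$ with

$$(1+324C_0\xi)(1+\xi)(1-\xi)^{-2}\le1+\eta.\tag{3.8}$$

Let $t=\ln(5/\varepsilon)$, let $C_1=C_1(c,\xi)$ be large, and define

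$$n=\big\lceil(1+\xi)\sigma^2\delta(D)+C_1(\sqrt N+t)\big\rceil,\qquad\theta=\frac{\xi^2n}{\sigma^2B^2},\qquad\alpha=\xi\theta n,\qquad\rho=\frac\xi{(c+2)B}.$$

Since $\alpha$ is a constant multiple of $n^2$, a large $C_1$ ensures (3.5) and $N\ln(1/\rho)\le\xi\theta n$. By (3.8), a large $C$ in (2.3) ensures

$$m-n\ge C_0(324\,\xi n+t).\tag{3.9}$$

We show that the first $n$ rows reduce $D$ to a cone of small width.

*Step 1: interpolation.* For $0\le k\le n$ consider the following function of $a_1,\dots,a_k$:

$$\Phi_k=\mathbb E_g\ln\int\exp\Big(\theta\sigma\sqrt{n-k+\xi n}\,\langle g,v\rangle-\theta(n-k)\|v\|-\theta B\sum_{i\le k}|\langle a_i,v\rangle|-\frac\alpha2\|v\|^2\Big)d\nu(v).$$

For $k\ge1$, let $\Phi_k^0$ be this expression without the term $i=k$. Let $\mu$ be the probability measure whose density with respect to $\nu$ is proportional to the integrand of $\Phi_k^0$. It is $\alpha$-log-concave and depends only on $g,a_1,\dots,a_{k-1}$. With an independent standard Gaussian vector $g'$,

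$$\Phi_{k-1}-\Phi_k^0=\mathbb E_{g,g'}\ln\int e^{\theta\sigma\langle g',v\rangle-\theta\|v\|}d\mu,\qquad Y_k:=\Phi_k^0-\Phi_k=-\mathbb E_g\ln\int e^{-\theta B|\langle a_k,v\rangle|}d\mu.$$

Writing $\mathbb E_k$ for the expectation over $a_k$, Lemma 3.2 gives $\mathbb E_k\Phi_k\le\Phi_{k-1}+4\xi\theta$.

By Jensen's inequality, $0\le Y_k\le\theta B\,\mathbb E_g\int|\langle a_k,v\rangle|\,d\mu$, so $\mathbb E_kY_k^2\le\theta^2B^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\mathbb E_ke^{\lambda(\Phi_k-\mathbb E_k\Phi_k)}=\mathbb E_ke^{\lambda(\mathbb E_kY_k-Y_k)}\le e^{\lambda^2\theta^2B^2/2}\qquad(\lambda\ge0).$$

Iterating this bound and applying Markov's inequality, we get

$$\Phi_n\le\Phi_0+5\xi\theta n\tag{3.10}$$

except with probability $\exp(-\xi^2n/(2B^2))\le e^{-t}$.

*Step 2: the endpoints.* On $D$ we have $\langle g,v\rangle\le\|\Pi_Dg\|\,\|v\|$. The choice of $n$ gives $\sigma\sqrt{(1+\xi)n}\,w(D)\le n$, and $\|\Pi_Dg\|$ has variance at most one because it is a 1-Lipschitz function of $g$. Hence

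$$\Phi_0\le\theta\,\mathbb E\big(\sigma\sqrt{(1+\xi)n}\,\|\Pi_Dg\|-n\big)_+\le\theta\sigma\sqrt{2n}\le\xi\theta n.\tag{3.11}$$

Let $D'=\{v\in D:\langle a_i,v\rangle=0\text{ for }i\le n\}$, and let $v_*$ maximize $\langle g,\cdot\rangle$ on $D'\cap K$. Restrict the integral in $\Phi_n$ to $(1-\rho)v_*+\rho K$, a subset of $K$ of $\nu$-measure $\rho^N$. Jensen's inequality gives

$$\Phi_n\ge(1-\rho)\theta\sigma\sqrt{\xi n}\,w(D')-\theta B\rho W-\frac\alpha2-N\ln\frac1\rho,\qquad W=\sum_{i\le n}\int|\langle a_i,v\rangle|\,d\nu.$$

By Jensen's inequality and (2.1), $\mathbb Ee^W\le(2e^c)^n$. So $W\le(c+2)n$ except with probability $e^{-n}\le e^{-t}$. In that case

$$\Phi_n\ge\tfrac12\theta\sqrt{\xi n}\,w(D')-3\xi\theta n.$$

Combining this with (3.10) and (3.11) yields $w(D')^2\le324\,\xi n$.

*Step 3: the remaining rows.* Condition on the first $n$ rows. If $D'\ne\{0\}$, apply Lemma B.1 to the other rows and the set of unit vectors in $D'$. By (3.9), $D'\cap\ker A=\{0\}$ except with probability $3e^{-t}$. The total failure probability is at most $5e^{-t}=\varepsilon$. □

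*Proof of Theorem 2.3(b).* Write $\delta=\delta(D)$. The number of nonzero rows is binomial with mean at most $(1-\eta)\delta$. By Bernstein's inequality, it exceeds $(1-\eta/2)\delta$ with probability at most $e^{-\eta^2\delta/12}$. Otherwise, condition on which rows are nonzero and apply Lemma B.2 with $\lambda=\eta\delta/2$. The conditional probability of a trivial intersection is at most $4e^{-\eta^2\delta/48}$. □

### 3.4 All sparsity levels

*Proof of Theorem 2.2.* Part (b) is Theorem 2.3(b) for the cone $D(x)$ in (A.2).

For (a), let $C'$ be a constant valid in Theorems 2.1 and 2.3(a) with $\eta/2$ in place of $\eta$. By Lemma A.1 there is $r_0=r_0(c,\eta)$ such that $N/s\ge r_0$ implies

$$(1+\eta/2)\,4cs\ln(N/s)+C's\le(1+\eta)\,2c\,\delta(s,N).$$

In this range we apply Theorem 2.1. If $N/s<r_0$, then $\delta(s,N)\ge s/2\ge N/(2r_0)$. Consequently $C'\sqrt N\le\eta c\,\delta(s,N)+C''$ with $C''=C''(c,\eta)$, and Theorem 2.3(a) applies. □

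### 3.5 Independent entries

*Proof of Theorem 2.4.* First let $c>1/2$. For $d>0$ let $X_d$ be the discrete Gaussian variable with $\mathbb P(X_d=y)\propto e^{-y^2/(4c)}$, $y\in d\mathbb Z$. Then

$$\mathbb Ee^{\lambda X_d}=e^{c\lambda^2}\,\frac{\Theta(2c\lambda)}{\Theta(0)},\qquad\Theta(r)=\sum_{y\in d\mathbb Z}e^{-(y-r)^2/(4c)}.$$

By Poisson summation, $\Theta$ is a cosine series with positive coefficients. So $X_d$ has subgaussian constant $c$, and its variance is strictly less than $2c$. The variance is continuous in $(c,d)$. It tends to $2c$ as $d\to0$ and to $0$ as $d\to\infty$. Hence it equals one for some $d$. For $s=1$ we give all entries this law.

Let $s\ge2$. At $c=1/2$ and $d=1/(2s)$ the variance is less than one, and by continuity this persists for $c<c_s$, with some $c_s>1/2$. For such $c$ we can therefore obtain variance one with $d<1/(2s)$. Pick a multiple $b$ of $sd$ in $[1,\sqrt3]$. Give the entries of the first $s$ columns the symmetric law on $\{0,\pm b\}$ with variance one. Its even moments $b^{2k-2}\le3^{k-1}$ are at most the standard Gaussian ones, so it has subgaussian constant $1/2$. All other entries have the law of $X_d$.

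For $c=1/2$ we use standard Gaussian entries throughout.

Deleting rows preserves failure, so assume $m=\lfloor(1-\eta)4cs\ln N\rfloor$. Let $y$ be the average of the first $s$ columns. If $c>1/2$, then $y\in d\mathbb Z^m$. The entries of $y$ are independent and identically distributed with mean zero and variance $1/s$. Thus, with probability tending to one,

$$\|y\|^2+4\|y\|\le(1-\eta/2)\,4c\ln N.$$

Fix such a $y$. Let $Y$ be one of the other columns and let $\mathcal H$ be a closed half-space containing $y$. Translation by $y$ gives

$$\mathbb P(Y\in\mathcal H)=\mathbb E\left[\mathbf 1_{\{y+Y\in\mathcal H\}}\exp\left(-\frac{\|y\|^2+2\langle y,Y\rangle}{4c}\right)\right].$$

By symmetry $\mathbb P(y+Y\in\mathcal H)\ge1/2$, and by Chebyshev's inequality $\mathbb P(\langle y,Y\rangle>2\|y\|)\le1/4$. Hence $\mathbb P(Y\in\mathcal H)\ge p:=\frac14N^{-1+\eta/2}$.

The $\varepsilon$-net theorem [15] states that $Cp^{-1}(m\ln(m/p)+t)$ independent samples from a distribution on $\mathbb R^m$ meet every closed half-space of measure at least $p\le1/4$, with probability at least $1-e^{-t}$. Here $C$ is absolute. For $t=\ln N$ this number is $o(N)$. So, with probability tending to one, every closed half-space containing $y$ contains one of the last $N-s$ columns. Then $y$ is a convex combination of these columns. Multiplying its coefficients by $s$ gives a feasible vector in (1.1) that has $\ell_1$-norm $s$ and differs from $e_1+\dots+e_s$. □

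*Proof of Theorem 2.5.* Let $b^2=16c\ln(15c)$ and let $X$ be an entry of $A$. Splitting at $|X|=b$ and using Hölder's inequality,

$$\mathbb EX^2e^{|X|/b}\le e+(\mathbb EX^4)^{1/2}\big(\mathbb Ee^{4|X|/b}\big)^{1/4}\,\mathbb P(|X|>b)^{1/4}\le e+15c\,e^{-b^2/(16c)}\le4.$$

It follows that $\mathbb EX^4\le8b^2$, and that $\mathbb E\cosh(\lambda X)\le e^{2\lambda^2}$ for $|\lambda|\le1/b$.

Put $r=\sqrt{s+8b^2}$. Let $(X_1,\dots,X_N)$ be a row, let $|S|\le s$, and let $U=\sum_{j\in S}X_j^2$. For real $v$, symmetrization, Khintchine's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\Big|\sum_jv_jX_j\Big|\ge\frac13\,\mathbb E\Big(\sum_jv_j^2X_j^2\Big)^{1/2}\ge\frac13\sum_{j\in S}|v_j|\,\mathbb E\frac{X_j^2}{\sqrt U},$$

with $0/0=0$. By Jensen's inequality for the probability measure $X_j^2\,d\mathbb P$, the last expectation is at least $(\mathbb EX_j^2U)^{-1/2}\ge1/r$. Therefore $\mathbb E\|Av\|_1\ge m\|v_S\|_1/(3r)$.

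Let $F$ be the supremum of $\mathbb E\|Av\|_1-\|Av\|_1$ over real $v$ with $\|v\|_1\le1$. Symmetrization and the contraction principle [20, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\epsilon_i$,

$$\mathbb Ee^{\lambda F}\le\mathbb E\exp\Big(4\lambda\Big\|\sum_i\epsilon_ia_i\Big\|_\infty\Big)\le2Ne^{32\lambda^2m},\qquad0\le\lambda\le\frac1{4b}.$$

Taking $\lambda=1/(384r)$ yields

$$\mathbb P\big(F\ge m/(6r)\big)\le2Ne^{-m/(4608r^2)}\le\varepsilon$$

under (2.4). If $F<m/(6r)$, no real $v\in\ker A$ has $\|v\|_1=1$ and $\|v_S\|_1\ge1/2$ for a set $S$ of size at most $s$. This is the real null space property. It implies recovery of all complex $s$-sparse vectors [13, Theorems 4.5 and 4.7]. □

Finally we give the example announced after Theorem 2.5. Let $c\ge3$ and $p=1/(c\ln c)$. Let $X$ take each of the values $\pm p^{-1/2}$ with probability $p/2$, and be zero otherwise. With $y=\lambda p^{-1/2}$, we need

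$$1+p(\cosh y-1)\le\exp(y^2/\ln c).$$

For $|y|\ge\ln c$ the left side is at most $e^{|y|}$, and for $|y|\le\ln c$ it is at most $1+pcy^2/2$. Both bounds suffice. A column of independent copies of $X$ vanishes with probability $(1-p)^m\ge e^{-2pm}$.

## A Recovery conditions

For $x,v\in\mathbb C^N$ we have $\|x+v\|_1\ge\|x\|_1+\mathrm{Re}\langle v,\mathrm{sgn}(x)\rangle+\|v_{S^c}\|_1$. If $A$ does not recover $x$, there is thus a nonzero $v$ with

$$Av=0,\qquad\|v_{S^c}\|_1\le|\langle\mathrm{sgn}(x),v\rangle|.\tag{A.1}$$

If $x$ is real, it suffices to minimize over real vectors in (1.1), since passing to the real part of a nonreal vector strictly decreases the $\ell_1$-norm. Recovery is then equivalent to $D(x)\cap\ker A=\{0\}$, where

$$D(x)=\{v\in\mathbb R^N:\langle\mathrm{sgn}(x),v\rangle+\|v_{S^c}\|_1\le0\}.\tag{A.2}$$

We write $\delta(s,N)=\delta(D(x))$. The following bounds are known, see [4, 11].

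**Lemma A.1.** *We have $\delta(s,N)\ge s/2$. Moreover, $\delta(s,N)\ge(2-o(1))\,s\ln(N/s)$ as $N/s\to\infty$, uniformly in $s$.*

*Proof.* The cone contains a half-space of $\mathbb R^S$, so $\delta(s,N)\ge s-1/2$. Next fix an integer $k\ge1$, and choose $ks$ disjoint blocks of size $\ell=\lfloor(N-s)/(ks)\rfloor$ in $S^c$. Let $J$ contain the position of the largest entry of $g$ in each block. The vector $k^{-1}\sum_{j\in J}e_j-\mathrm{sgn}(x)$ lies in $D(x)$ and has squared norm $s(1+1/k)$. Hence

$$\delta(s,N)\ge\frac s{1+1/k}\Big(\mathbb E\max_{j\le\ell}g_j\Big)^2.$$

Use $\mathbb E\max_{j\le\ell}g_j\sim\sqrt{2\ln\ell}$, and then let $k\to\infty$. □

## B Kernels of random matrices

The first statement follows directly from [18, Corollary 1.2], since (2.1) bounds the subgaussian norm of each row by an absolute multiple of $\sqrt c$.

**Lemma B.1.** *Let $A\in\mathcal R(c)$, let $T$ be a nonempty subset of the unit sphere of $\mathbb R^N$, and let $t>0$. If $m\ge C_0(w(T)^2+t)$, then $T\cap\ker A=\emptyset$ with probability at least $1-3e^{-t}$. Here $C_0$ is an absolute multiple of $c\ln(4c)$.*

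The second is a consequence of the approximate kinematic formula [4, Theorem 7.1].

**Lemma B.2.** *Let $D$ be a closed convex cone, let $\lambda>0$, and let $G$ be a standard Gaussian matrix with at most $\delta(D)-\lambda$ rows. Then*

$$\mathbb P\big(D\cap\ker G=\{0\}\big)\le4\exp\left(-\frac{\lambda^2/8}{\delta(D)+\lambda}\right).$$

## C Strongly log-concave measures

We call a probability measure $\mu$ on a convex body *$\alpha$-log-concave* if its density is proportional to $\exp(-V(v)-\frac\alpha2\|v\|^2)$ with $V$ convex. It satisfies the Poincaré and logarithmic Sobolev inequalities [8]

$$\mathrm{Var}_\mu f\le\frac1\alpha\int\|\nabla f\|^2d\mu,\qquad\mathrm{Ent}_\mu(e^f)\le\frac1{2\alpha}\int\|\nabla f\|^2e^fd\mu.\tag{C.1}$$

In particular, its covariance is at most $\alpha^{-1}\mathrm{Id}$. If $v_0$ is its mean and $\chi=\int\|v-v_0\|^2d\mu$, then

$$\psi(\lambda):=\ln\int e^{\lambda\|v-v_0\|^2}d\mu\le\frac{\lambda\chi}{1-2\lambda/\alpha},\qquad0\le\lambda<\alpha/2.\tag{C.2}$$

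This follows from Herbst's argument, see [3]. The second inequality in (C.1), applied to $f=\lambda\|v-v_0\|^2$, reads $\lambda\psi'-\psi\le2\lambda^2\psi'/\alpha$. So $(1/\lambda-2/\alpha)\psi(\lambda)$ is nonincreasing, and its limit at zero is $\chi$.
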